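# Local Masked-Residue Prediction Learns Mutation Stability in a Model of Protein Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to identify masked residues in protein structures transfer to the prediction of mutation stability. Here, we prove such a transfer in a fixed-backbone model of evolution, with bounded local mutation effects and an arbitrary monotone dependence of fitness on stability. Sequences are observed at random times spread over a span $T$. They need not follow a Gibbs law or be near equilibrium. Provided they retain a supply of stabilizing mutations, minimizing the masked-residue loss recovers the free energy changes of their point mutations, up to one scale factor per protein. Apart from approximation and optimization error, the mean squared error is $O(1/T+K\log|\mathcal F|/N+K\log(2\bar n)/\bar n)$. Here $\mathcal F$ is a finite class of bounded predictors, $K$ bounds the number of residues in a receptive field or interaction window, $N$ is the total number of residues, and $\bar n$ is the mean protein length. The first two terms are optimal for bounded $K$, and the conclusion can fail for predictors that read the whole sequence.

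## 1. Introduction

Protein structures are far more plentiful than measurements of protein stability. Jing et al. (2021) found that pretraining an equivariant graph network, the GVP-GNN, on residue identity (RES) raises its AUROC on mutation stability prediction (MSP) from 0.680 to 0.709. Later networks built from the same layers rank mutations using their log-odds alone (Hsu et al., 2022). This raises the question of when the data-rich task contains the answer to the data-poor one.

*Boltzmann statistics* is the usual explanation: natural sequences are said to look thermal at a "selection temperature." This has been argued from random energy models (Finkelstein et al., 1995; Miyazawa, 2017) and from maximum entropy (Echave et al., 2015). Frellsen et al. (2025) instead relate log-odds to free energies through conformational ensembles, under stated approximations. However, the equilibrium law of evolution is governed by fitness (Sella & Hirsh, 2005), which can be a very nonlinear function of stability. Sequences also need not be at equilibrium, and fitness is then not identifiable in general (Weinstein et al., 2022).

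*Pseudolikelihood theory* (Besag, 1975) shows that masked prediction learns a Gibbs law from one sample (Chatterjee, 2007; Dagan et al., 2021) or from metastable samples (Jayakumar et al., 2024). These results recover the conditional probabilities of the equilibrium law. Under threshold selection, those conditionals give every stabilizing mutation the score zero. The missing step resembles an equivalence of ensembles, whose standard rigorous forms concern equilibrium and assume translation invariance (Georgii, 1993) or decay of correlations (Brandão & Cramer, 2015).

Here, we prove a quantitative local Boltzmann law that needs none of these assumptions. It holds in a fixed-backbone model with bounded local interactions, selection on stability alone, and a random observation time, as long as the sequence has not exhausted its stabilizing mutations. We then show that training a local predictor on RES recovers mutation free energies, up to scale and without stability labels.

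## 2. Selection for Stability

Let $\mathcal A$ be a finite alphabet with a known background law $\pi>0$. A protein has a fixed backbone with $n$ sites and a sequence $s\in\mathcal A^n$. Its free energy is $H(s)$, with lower values more stable. Write $s^{ib}$ for $s$ with residue $b$ at site $i$. The effect $\Delta\Delta G$ of this mutation is
$$u_{ib}(s)=H(s^{ib})-H(s).$$
Each site has a window $W_i\ni i$ of at most $K$ sites, with $l\in W_i$ if and only if $i\in W_l$. We make three assumptions.

**(A1) Local effects.** We have $|u_{ib}|\le1$, and $u_{ib}(s)$ depends only on the residues in $W_i$.

**(A2) Monotone selection.** Let $w:\mathbb R\to[0,\infty)$ be nonincreasing, and write $w(s)=w(H(s))$. The sequence evolves as a continuous-time Markov chain on $\Omega=\{s:w(s)>0\}$, reversible for $\Pi(s)=w(s)\prod_i\pi(s_i)/\bar w$, where $\bar w$ normalizes. For $b\ne s_i$, the rate of $s\to s^{ib}$ is at least $\pi(b)\min\{1,w(s^{ib})/w(s)\}$.

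**(A3) Observation.** The ancestor $s^0$, possibly random, satisfies $w(s^0)\ge e^{-n}\bar w$. We observe the sequence once. Given $s^0$, the observation time is independent of the trajectory and has density at most $1/T$; for example, it is uniform on $[0,T]$. We write $T=\infty$ for a sample from $\Pi$.

Assumption (A1) allows inhomogeneous, frustrated, many-body interactions. Assumption (A2) includes the threshold model $w=\mathbf 1[H\le\tau]$ (Bloom et al., 2005). It also includes Kimura's rates $\pi(b)S/(1-e^{-S})$, where $S=\log(w(s^{ib})/w(s))$. The chain may be reducible or exponentially slow.

**Selection temperature** Write $\langle F\rangle=\frac1n\sum_{i,b}\pi(b)F_{ib}(s)$ for an average over the mutations of $s$, and $u^\pm=\max(\pm u,0)$. Fix $\kappa\in(0,1)$. Call $s$ *frozen* if $\langle u^-\rangle<\kappa$, and let $\varrho$ be the probability that the observed sequence is frozen. Define
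$$\beta(s)=\min\big\{\gamma\ge0:\ \langle u^+e^{-\gamma u^+}\rangle\le\max(\langle u^-\rangle,\kappa)\big\}.$$
If $s$ is not frozen and $\langle u\rangle\ge0$, this is the inverse temperature at which a Metropolis step from $s$ leaves $H$ unchanged on average. The *Boltzmann predictor* is
$$p^\gamma_{ib}(s)=\pi(b)e^{-\gamma u_{ib}(s)}/Z_i^\gamma(s),\qquad Z_i^\gamma=\sum_b\pi(b)e^{-\gamma u_{ib}}.$$
For fixed $\gamma$, it does not depend on the masked residue $s_i$.

**Theorem 1.** *Assume (A1)–(A3). Let $h_i:\mathcal A^n\to[-1,1]$ depend only on the residues in $W_i$. Then, with $C=C(\pi,\kappa)$,*
$$\mathbb E\,\Big|\frac1n\sum_i\Big(h_i(s)-\sum_bp^{\beta(s)}_{ib}(s)\,h_i(s^{ib})\Big)\Big|\le C\sqrt{\frac1T+\frac Kn+\varrho}.\tag{1}$$
*If moreover $\log w$ is $\ell$-Lipschitz and $\langle|u|\rangle\ge5e^\ell\kappa$ for every $s$, then $\varrho\le C(1/T+K/n)$.*

All proofs are in the Appendix. The theorem says that local statistics of one evolved sequence agree with a Boltzmann law at a single temperature shared by all sites. The time required does not grow with $n$ or with the mixing time.

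## 3. Masked-Residue Prediction on 3D Structure

RES asks for the identity of a masked residue, and MSP asks for the sign of a mutation's effect on stability (Townshend et al., 2020). We consider $M$ proteins of lengths $n_m$, with $N=\sum_mn_m$ and $\bar n=N/M$. Each has its own backbone, free energy and fitness, and satisfies (A1)–(A3) conditionally on all the ancestors. The ancestors may be arbitrarily dependent, for instance through a shared phylogeny. Given the ancestors and observation times, the proteins evolve independently. For $T=\infty$ they are independent.

We now let $i$ range over all $N$ sites, and let $\varrho$ be the expected fraction of sites that lie in frozen proteins. In a sum over sites, $\beta$ means the value $\beta_m$ of the protein containing the site.

A *local predictor* $f$ assigns each site a probability vector $f_i$ that depends only on the backbone and the residues in $W_i\setminus\{i\}$. Its RES loss and its mutation scores are
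$$L(f)=-\frac1N\sum_i\log f_i(s_i),\qquad v^f_{ib}=-\log\frac{f_i(b)/\pi(b)}{f_i(s_i)/\pi(s_i)}.$$
We measure its error on the point mutations of the observed proteins, including lethal ones, by
$$\operatorname{Err}(f)=\frac1N\sum_i\max_b\,\big(v^f_{ib}-\beta\,u_{ib}\big)^2.$$

**Architecture** A GVP-GNN with fixed depth and cutoff is a local predictor if its input is built from the backbone and the nearby unmasked residues. Take $W_i$ to be a ball containing both the receptive field and the interaction range. Since proteins can have different temperatures, Algorithm 1 adds one scalar per protein. Let $\Gamma_m=\frac1{n_m}\mathbb Z\cap[0,1/\kappa]$.

> **Algorithm 1** Stability scores from RES
>
> **Input:** Backbones and sequences of $M$ proteins.
>
> 1. Let the network output $y_i\in[-1,1]^{\mathcal A}$ when site $i$ is masked.
> 2. For $i$ in protein $m$, set $f_i(b)\propto\pi(b)e^{-\gamma_my_i(b)}$, with $\gamma_m\in\Gamma_m$.
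> 3. Minimize $L(f)$ over the network weights and $\gamma_1,\dots,\gamma_M$.
>
> **Return** $v^f_{ib}=\gamma_m\big(y_i(b)-y_i(s_i)\big)$.

## 4. Results

**Theorem 2.** *In the setting of Section 3, let $\mathcal F$ be a finite class of local predictors with $|v^f_{ib}|\le B$. Let $\hat f\in\mathcal F$ be chosen from the data, with optimization error $\xi=L(\hat f)-\min_{\mathcal F}L$. Then, with $C=C(\pi,\kappa,B)$,*
$$\mathbb E\operatorname{Err}(\hat f)\le C\Big(\mathbb E\min_{\mathcal F}\operatorname{Err}+\mathbb E\xi+\varrho+\frac1T+\frac{K\log|\mathcal F|}N+\frac{K\log(2\bar n)}{\bar n}\Big).\tag{2}$$

The learner needs no knowledge of the fitness functions, ancestors or observation times. One sequence per backbone suffices, and the complexity of the class is shared among all $N$ residues.

**Transfer learning** Suppose the weights in Algorithm 1 occupy $P$ bits. Suppose also that for some weights, $y_i(b)-y_i(s_i)$ is uniformly within $\varepsilon$ of $u_{ib}$. Then $\log|\mathcal F|\le P+CM\log(2\bar n)$, and rounding each $\beta_m$ to $\Gamma_m$ gives $\min_{\mathcal F}\operatorname{Err}\le2\varepsilon^2/\kappa^2+2/\bar n$. The output therefore satisfies
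$$\mathbb E\operatorname{Err}(\hat f)\le C\Big(\varepsilon^2+\varrho+\frac1T+\frac{KP}N+\frac{K\log(2\bar n)}{\bar n}\Big).$$

This also bounds the error on MSP. Consider the unfrozen proteins in which a random mutation is destabilizing on average, in the sense that $\langle u\rangle\ge\kappa$. They have $\beta\ge\kappa$ by Lemma 3. By Markov's inequality, the expected number of their sites at which some mutation with $|u_{ib}|\ge\zeta$ receives the wrong sign is at most $N\,\mathbb E\operatorname{Err}(\hat f)/(\kappa\zeta)^2$.

**Sharpness** In the threshold model at equilibrium, the law of $s_i$ given all other residues is $\pi$ restricted to the viable residues. The best possible RES predictor thus scores all tolerated mutations alike. Part (a) below shows that training can fail for this reason when locality is dropped.

**Theorem 3.** *Let $\mathcal A=\{0,1\}$, let $\pi$ be uniform, and let $\kappa=1/20$ and $M=1$. There is $c>0$ such that the following hold for large $n$ divisible by 4, with additive free energies.*

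*(a) There are a threshold model with $T=\infty$ and a class of two predictors with scores bounded by $\log9$, one of which reads all unmasked residues, such that $\varrho\to0$ and $\mathbb E\min\operatorname{Err}\to0$ as $n\to\infty$, but the minimizer of $L$ has $\mathbb E\operatorname{Err}\ge1/5$.*

*(b) If $k$ divides $n/2$, there are $2^k$ models with $K=1$, $T=\infty$ and $\varrho\le e^{-cn}$ such that any scores computed from $s$ have $\mathbb E\operatorname{Err}\ge ck/n$ in one of them.*

*(c) If $1\le T<\infty$, there are two models with $K=1$ and $\varrho\le e^{-cn}$ such that any scores computed from $s$ have $\mathbb E\operatorname{Err}\ge c/T$ in one of them.*

Applied to the Boltzmann predictors of $2^k$ such models, with $\gamma\in\Gamma_1$, Theorem 2 gives the upper bound $C(1/T+(k+\log n)/n)$. Hence, for bounded $K$, neither $1/T$ nor $\log|\mathcal F|/N$ can be improved.

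## 5. Conclusion

We have shown that, in this model, monotone selection for stability produces a local Boltzmann law without requiring equilibrium, and that local masked-residue prediction recovers mutation free energies from it. This gives a mechanism for transfer from RES to MSP. It also shows that a larger context can improve the first task while harming the second.

The model has a rigid backbone, finite-range interactions and one selected trait. It omits the information about a masked residue carried by the experimental positions of its neighbors. Our constants are too large for numerical use at realistic protein lengths. We do not analyze gradient descent, or the similar gain that Jing et al. obtained by pretraining on small molecules.

## References

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

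Besag, J. Statistical analysis of non-lattice data. *The Statistician*, 1975.

Bloom, J. D., et al. Thermodynamic prediction of protein neutrality. *PNAS*, 2005.

Brandão, F. and Cramer, M. Equivalence of statistical mechanical ensembles for non-critical quantum systems. arXiv:1502.03263, 2015.

Chatterjee, S. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

Creutz, M. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.

Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. Learning Ising models from one or multiple samples. *STOC*, 2021.

Echave, J., Jackson, E. L., and Wilke, C. O. Relationship between protein thermodynamic constraints and variation of evolutionary rates among sites. *Phys. Biol.*, 2015.

Finkelstein, A. V., Badretdinov, A. Y., and Gutin, A. M. Why do protein architectures have Boltzmann-like statistics? *Proteins*, 1995.

Frellsen, J., et al. Zero-shot protein stability prediction by inverse folding models: a free energy interpretation. arXiv:2506.05596, 2025.

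Georgii, H.-O. Large deviations and maximum entropy principle for interacting random fields on $\mathbb Z^d$. *Ann. Probab.*, 1993.

Guo, M. Z., Papanicolaou, G. C., and Varadhan, S. R. S. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.

Hsu, C., et al. Learning inverse folding from millions of predicted structures. *ICML*, 2022.

Jayakumar, A., Lokhov, A. Y., Misra, S., and Vuffray, M. Discrete distributions are learnable from metastable samples. arXiv:2410.13800, 2024.

Jing, B., Eismann, S., Soni, P. N., and Dror, R. O. Equivariant graph neural networks for 3D macromolecular structure. arXiv:2106.03843, 2021.

Lau, K.-S. and Rao, C. R. Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā A*, 1982.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

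Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

Miyazawa, S. Selection originating from protein stability/foldability: relationships between protein folding free energy, sequence ensemble, and fitness. arXiv:1612.09379, 2017.

Sella, G. and Hirsh, A. E. The application of statistical physics to evolutionary biology. *PNAS*, 2005.

Townshend, R. J. L., et al. ATOM3D: tasks on molecules in three dimensions. arXiv:2012.04035, 2020.

Weinstein, E. N., Amin, A. N., Frazer, J., and Marks, D. S. Non-identifiability and the blessings of misspecification in models of molecular fitness. *NeurIPS*, 2022.

## Appendix

Constants $C,c>0$ may change between lines. They depend only on $\pi$ and $\kappa$, and also on $B$ in the proof of Theorem 2. We first treat one protein. Put $\epsilon=K/n$, and let $\mathbf 1_{\rm fr}$ indicate that $s$ is frozen.

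A *move* is a triple $(s,i,b)$ with $s,s^{ib}\in\Omega$. Its reverse is $(s^{ib},i,s_i)$. A prime denotes the value of a quantity on the reverse move, so $u'=-u$ and $\beta'=\beta(s^{ib})$. For a finite nonnegative measure $\nu$ on $\Omega$, write $\nu(F)=\sum_s\nu(s)F(s)$. Define the *flux* of a move and the *imbalance* of $\nu$ by
$$Q=\nu(s)\pi(b)\min\{1,w'/w\},\qquad \mathcal I(\nu)=\sum_{\rm moves}\big(\sqrt Q-\sqrt{Q'}\big)^2.$$
The imbalance is convex and homogeneous of degree one in $\nu$. For a function $g$ on moves, put $[g]=\langle g\min\{1,w'/w\}\rangle$, where triples that are not moves contribute zero. Then $\nu([g])=\frac1n\sum_{\rm moves}Qg$.

The first lemma is the standard entropy argument (Guo et al., 1988; Liu et al., 2024).

**Lemma 1.** *The law $\mu$ of the observed sequence satisfies $\mathcal I(\mu)\le Cn/T$.*

*Proof.* Reversal preserves $\Pi(s)\pi(b)\min\{1,w'/w\}$, so $\mathcal I(\Pi)=0$. This settles $T=\infty$. Otherwise, fix the ancestor. Let $\mu_t=F_t\Pi$ be the law at time $t$, and let $r$ denote the rates. By reversibility, (A2), and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, for $t>0$ we have
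$$-\frac d{dt}{\rm KL}(\mu_t\|\Pi)=\frac12\sum_{s,\tilde s}\Pi(s)r(s,\tilde s)\big(F_t(s)-F_t(\tilde s)\big)\log\frac{F_t(s)}{F_t(\tilde s)}\ge2\,\mathcal I(\mu_t).$$
The sum runs over the communicating class of $s^0$. Hence $\int_0^\infty\mathcal I(\mu_t)\,dt\le\frac12\log(1/\Pi(s^0))\le Cn$ by (A3). Average over the time and the ancestor, using convexity. ∎

The next lemma is an approximate form of the exchangeable-pair identity used by Chatterjee (2007).

**Lemma 2.** *If $X\ge0$ and $|g+g'|\le X+X'$ on all moves, then for every $\eta>0$,*
$$\nu([g])\le\eta\,\nu([g^2])+\frac{\mathcal I(\nu)}{\eta n}+\nu([X]).$$

*Proof.* Write $Q=\min(Q,Q')+(Q-Q')^+$. By symmetry,
$$\sum\min(Q,Q')\,g=\tfrac12\sum\min(Q,Q')(g+g')\le\sum QX.$$
Also $(Q-Q')^+|g|\le2\sqrt Q\,|g|\,|\sqrt Q-\sqrt{Q'}|\le\eta Qg^2+(\sqrt Q-\sqrt{Q'})^2/\eta$. Sum and divide by $n$. ∎

**Lemma 3.** *We have $0\le\beta\le1/\kappa$ and $|\beta-\beta'|\le2\epsilon/\kappa^2$. If $s$ is not frozen, then $\langle ue^{-\beta u^+}\rangle=\min(\langle u\rangle,0)$ and $\beta\ge\langle u\rangle$.*

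*Proof.* The first bound follows from $ye^{-\gamma y}\le1/\gamma$. Put $F(\gamma)=\langle u^+e^{-\gamma u^+}\rangle-\max(\langle u^-\rangle,\kappa)$. A mutation changes the effects at no more than $K$ sites, so the corresponding function $F'$ at $s^{ib}$ satisfies $|F-F'|\le2\epsilon$. By symmetry, suppose $\beta'<\beta$. Then $F(\beta)=0$, and for $\gamma\le\beta$ the Cauchy–Schwarz inequality gives
$$-\partial_\gamma F=\langle(u^+)^2e^{-\gamma u^+}\rangle\ge\langle u^+e^{-\gamma u^+}\rangle^2\ge\kappa^2.$$
Thus $\kappa^2(\beta-\beta')\le F(\beta')\le F'(\beta')+2\epsilon\le2\epsilon$.

If $s$ is not frozen, then $F(\gamma)=\langle ue^{-\gamma u^+}\rangle$ and $F(0)=\langle u\rangle$. Either $F(0)\le0$ and $\beta=0$, or $F(0)>0$ and $F(\beta)=0$. Since $|\partial_\gamma F|\le1$, both remaining claims follow. ∎

A *field* is a family of functions $\phi_{ib}$ on $\mathcal A^n$ that depend only on the residues in $W_i$ and satisfy $\phi_{is_i}(s^{ib})=-\phi_{ib}(s)$. Both $u$ and the scores of a local predictor are fields. Put $|\phi_i|=\max_b|\phi_{ib}|$ and $\|\phi\|^2=\frac1n\sum_i|\phi_i|^2$. These are functions of $s$. The following lemma is the main step.

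**Lemma 4.** *Let $\phi$ be a field and $j(s)=\frac1n\sum_{i,b}p^{\beta(s)}_{ib}\phi_{ib}$. For every $\nu$ and every $\eta>0$,*
$$\nu(|j|)\le\eta\,\nu(\|\phi\|^2)+\frac C\eta\Big(\frac{\mathcal I(\nu)}n+\nu(\epsilon+\mathbf 1_{\rm fr})\Big).$$

*Proof.* We will construct a nearly antisymmetric $g$ for which $[g]$ dominates a multiple of $|j|$, and then apply Lemma 2. By rescaling $\eta$, it suffices to obtain $C\eta$ as the first coefficient. Since $|j|\le\|\phi\|$, we may assume $\epsilon\le1$.

**First, we reduce to a threshold.** As $H$ takes finitely many values, we can write $w(s)=\sum_kc_k\mathbf 1[H(s)\le\tau_k]$ with all $c_k>0$. Put $\nu_k(s)=\nu(s)c_k\mathbf 1[H(s)\le\tau_k]/w(s)$, so that $\nu=\sum_k\nu_k$. Compute the imbalance of $\nu_k$ using the fitness $\mathbf 1[H\le\tau_k]$. A move with $H,H'\le\tau_k$ contributes
$$c_k\Big(\sqrt{\nu(s)\pi(b)/w}-\sqrt{\nu(s^{ib})\pi(s_i)/w'}\Big)^2.$$
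For a given move, these $c_k$ sum to $\min(w,w')$. The imbalances of the $\nu_k$ therefore sum to $\mathcal I(\nu)$. The functions $j$, $\|\phi\|$ and $\mathbf 1_{\rm fr}$ do not involve $w$, so we may assume $w=\mathbf 1[H\le\tau]$.

Let $D=\tau-H(s)\ge0$ be the stability margin, which plays the role of the demon of Creutz (1983). The moves are the triples with $u\le D$. On a move, $D-u^+=\min(D,D')$ is invariant under reversal.

Put $a=\min(\langle u\rangle,0)$. Since $[u]=\langle u\mathbf 1[u\le D]\rangle\le\langle u\rangle$, we have $a^2\le[au]$. Also $|a-a'|\le2\epsilon$. Lemma 2, with $g=au$, $X=\epsilon$ and parameter $1/2$, gives
$$\nu(a^2)\le4\,\mathcal I(\nu)/n+2\nu(\epsilon).\tag{3}$$

**Next, we derive an exact identity.** It is motivated by the lack-of-memory characterization of the exponential law (Lau & Rao, 1982). For $x\in\mathbb R$ and $y\ge0$, let
$$G_\gamma(x,y)=\int_0^ye^{-\gamma(y-z)}\mathbf 1[z\le x]\,dz.$$
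This vanishes for $x\le0$. Splitting the integral gives $G_\gamma(x,y+\tilde y)=e^{-\gamma\tilde y}G_\gamma(x,y)+G_\gamma(x-y,\tilde y)$. The left side is symmetric in $y$ and $\tilde y$, so
$$G_\gamma(x-y,\tilde y)-G_\gamma(x-\tilde y,y)=e^{-\gamma y}G_\gamma(x,\tilde y)-e^{-\gamma\tilde y}G_\gamma(x,y).\tag{4}$$

Let $\sigma^\gamma_{ib}=e^{\gamma u^-_{ib}}/Z_i^\gamma$. For fixed $\gamma$ this is invariant under reversal, because $(Z_i^\gamma)'=e^{\gamma u_{ib}}Z_i^\gamma$. Put $\psi=\sigma^\beta\phi$, so that $j=\langle\psi e^{-\beta u^+}\rangle$. For each $s$, define two functions of $x$:
$$\chi_u(x)=\langle u\,G_\beta(x,u^+)\rangle,\qquad\chi_\psi(x)=\langle\psi\,G_\beta(x,u^+)\rangle.$$
In (4), take $\gamma=\beta$, $x=D$, $y=u^+_{ib}$ and $\tilde y=u^+_{lc}$. Multiply by $\psi_{ib}u_{lc}$ and average over both $(i,b)$ and $(l,c)$. If $s$ is not frozen, Lemma 3 yields
$$\big[\psi\,\chi_u(D-u^+)-u\,\chi_\psi(D-u^+)\big]=j\,\chi_u(D)-a\,\chi_\psi(D).\tag{5}$$
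We replaced $\langle\cdot\rangle$ by $[\cdot]$ on the left because the summand vanishes when $u>D$.

The coefficient $\chi_u(D)$ is small when the margin is small, but then $[u]$ is negative. To make this precise, let $\Lambda=1+1/\kappa$. For $0\le y\le\min(D,1)$ we have $G_\beta(D,y)\ge y/(1+\beta y)\ge y/\Lambda$. Using $y^2\ge\kappa y-\kappa^2/4$, we find for unfrozen $s$ that
$$\Lambda\chi_u(D)\ge\langle(u^+)^2\mathbf 1[u\le D]\rangle\ge\kappa\big([u]+\langle u^-\rangle\big)-\frac{\kappa^2}4\ge\kappa[u]+\frac34\kappa^2.\tag{6}$$

**We now define the test function.** Let $\omega(s)$ be $\eta j/\epsilon$ clipped to $[-1,1]$. Then $\omega j\ge\max(0,|j|-\epsilon/\eta)$. On moves, set
$$q=\Lambda\big(\psi\,\chi_u(D-u^+)-u\,\chi_\psi(D-u^+)\big)-\kappa ju,\qquad g=\omega q.$$
For unfrozen $s$, equation (5) gives
$$[g]=\omega j\big(\Lambda\chi_u(D)-\kappa[u]\big)-\Lambda\omega a\chi_\psi(D).$$
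For every $s$ we have $|\chi_u|\le1$, and $|j|$, $|\chi_\psi|$ and $|[g]|$ are at most $C\|\phi\|$. Together with (6), this shows that for all $s\in\Omega$,
$$\tfrac34\kappa^2|j|\le[g]+\epsilon/\eta+C\|\phi\|\big(|a|+\mathbf 1_{\rm fr}\big).\tag{7}$$

**Finally, we check that $g$ is nearly antisymmetric.** For a move at site $i$, let
$$R=|\phi_i|+\frac1K\sum_{l\in W_i}|\phi_l|+\|\phi\|.$$
Then $|q|\le CR$. Each site lies in at most $K$ windows, so Cauchy–Schwarz gives $[R^2]\le9\|\phi\|^2$.

The move leaves $u_{lc}$ and $\phi_{lc}$ unchanged for $l\notin W_i$, and changes $\beta$ by at most $C\epsilon$. The quantities $p^\gamma$, $\sigma^\gamma$ and $G_\gamma(x,y)$, for $y\le1$, are uniformly bounded and uniformly Lipschitz in $\gamma\in[0,1/\kappa]$. Separating the terms with $l\in W_i$ from the others, we obtain for every $x$
$$|\chi_u(x)-\chi_u'(x)|\le C\epsilon,\qquad|\chi_\psi(x)-\chi_\psi'(x)|+|j-j'|\le C\epsilon(R+R').$$
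The symmetry of $\sigma^\gamma$ gives $|\psi+\psi'|\le C\epsilon R$. Since $u'=-u$ and $D-u^+$ is invariant under reversal, it follows that $|q+q'|\le C\epsilon(R+R')$. Also $|\omega-\omega'|\le C\eta(R+R')$. Hence
$$|g+g'|\le|\omega-\omega'||q|+|q+q'|\le C\big(\eta R^2+\eta R'^2+\epsilon^2/\eta\big).$$
Lemma 2 now gives
$$\nu([g])\le C\eta\,\nu(\|\phi\|^2)+\frac C\eta\big(\mathcal I(\nu)/n+\nu(\epsilon)\big).$$
Integrate (7), use $\|\phi\|(|a|+\mathbf 1_{\rm fr})\le\eta\|\phi\|^2+(a^2+\mathbf 1_{\rm fr})/\eta$, and apply (3). ∎

**Theorem 1.** *Under (A1)–(A3), inequality (1) holds for all local $h_i$ bounded by 1. If $\log w$ is $\ell$-Lipschitz and $\langle|u|\rangle\ge5e^\ell\kappa$ for every $s$, then $\varrho\le C(1/T+K/n)$.*

*Proof.* Apply Lemma 4 with $\nu=\mu$ to the field $\phi_{ib}=h_i(s)-h_i(s^{ib})$, which has $\|\phi\|\le2$. Lemma 1 and optimization over $\eta$ give (1).

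For the second claim, let $\omega$ be $2-\langle u^-\rangle/\kappa$ clipped to $[0,1]$. Then $\omega\ge\mathbf 1_{\rm fr}$ and $|\omega-\omega'|\le\epsilon/\kappa$. Wherever $\omega>0$,
$$[u]\ge e^{-\ell}\langle u^+\rangle-\langle u^-\rangle\ge e^{-\ell}\langle|u|\rangle-2\langle u^-\rangle\ge\kappa.$$
Lemmas 1 and 2, with $g=\omega u$ and $\eta=\kappa/2$, give $\kappa\mu(\omega)\le\frac\kappa2\mu(\omega)+C(1/T+\epsilon)$. ∎

**Theorem 2.** *In the setting of Section 3, inequality (2) holds for every finite class $\mathcal F$ of local predictors with scores bounded by $B$.*

*Proof.* We bound the linear part of the loss uniformly over the class, against a quadratic offset (Liang et al., 2015). To do so, we select a predictor by a softmax that is insensitive to single mutations, as in the stability arguments of Bassily et al. (2016).

Let $s$ now denote the whole dataset, with law $\mu$. A move changes one site, and its flux uses the fitness of the affected protein. The imbalance of a product of probability measures is the sum of their imbalances. Conditioning on the ancestors and times, and using convexity and the proof of Lemma 1, gives $\mathcal I(\mu)\le CN/T$.

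Apply Lemma 4 to each protein with the other sequences fixed, multiply by $n_m$, and sum. For every measure $\nu$ and field $\phi$, this gives
$$\nu\Big(\Big|\sum_{i,b}p^\beta_{ib}\phi_{ib}\Big|\Big)\le\eta\,\nu\Big(\sum_i|\phi_i|^2\Big)+\frac C\eta\big(\mathcal I(\nu)+\nu(Y)\big),\tag{8}$$
where $Y$ is $KM$ plus the number of sites in frozen proteins. Note that $\mu(Y)=KM+N\varrho$.

**First, we expand the loss.** For $f\in\mathcal F$ and $\gamma\in\prod_m\Gamma_m$, the field $\phi=v^f-\gamma u$ is bounded by $B+1/\kappa$. Put
$$V=\sum_i|\phi_i|^2,\qquad J=\sum_{i,b}p^\gamma_{ib}\phi_{ib},\qquad U=\sum_mn_m(\gamma_m-\beta_m)^2.$$
Since $f_i(s_i)=\pi(s_i)/\sum_b\pi(b)e^{-v^f_{ib}}$, we have
$$N\big(L(f)-L(p^\gamma)\big)=\sum_i\log\sum_bp^\gamma_{ib}e^{-\phi_{ib}}.$$
By Taylor's theorem, the $i$th term equals $-\sum_bp^\gamma_{ib}\phi_{ib}$ plus half the variance of $b\mapsto\phi_{ib}$ under a law whose entries are all at least $c$. Because $\phi_{is_i}=0$, this variance lies between $c^2|\phi_i|^2$ and $|\phi_i|^2$. Hence, for a constant $\alpha\in(0,1]$,
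$$2\alpha V-J\le N\big(L(f)-L(p^\gamma)\big)\le V-J.\tag{9}$$

**Next, we bound $J$ uniformly.** As $p^\gamma$ is Lipschitz in $\gamma$, there is a constant $A\ge1$ with
$$\Big|J-\sum_{i,b}p^\beta_{ib}\phi_{ib}\Big|\le C\sqrt{UV}\le\frac\alpha4V+(A-1)U.$$
For $\theta=(f,\gamma)$ in $\Theta=\mathcal F\times\prod_m\Gamma_m$, define $S_\theta=|J_\theta|-\alpha V_\theta-AU_\theta$. Taking $\eta=\alpha/4$ in (8) gives, for every $\nu$,
$$\nu(S_\theta)\le-\frac\alpha2\,\nu(V_\theta+U_\theta)+C\big(\mathcal I(\nu)+\nu(Y)\big).\tag{10}$$

Let $0<\lambda\le1/K$. For each $s$, let $\rho_\theta(s)\propto e^{\lambda S_\theta(s)}$ be a probability vector on $\Theta$, and put $\nu_\theta=\rho_\theta\mu$. Since the entropy of $\rho$ is at most $\log|\Theta|$,
$$S^*:=\max_\theta S_\theta\le\frac1\lambda\log\sum_\theta e^{\lambda S_\theta}\le\sum_\theta\rho_\theta S_\theta+\frac{\log|\Theta|}\lambda.\tag{11}$$

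For a move at site $i$ of protein $m$, let $R_\theta=\frac1K\sum_{l\in W_i}|\phi_l|+|\gamma_m-\beta_m|$. Then $R_\theta\le C$ and $\sum_iR_\theta^2\le2(V_\theta+U_\theta)$. In $J$ and $V$, only the terms with $l\in W_i$ change. In $U$, only the $m$th term changes, and $n_m|\beta_m-\beta_m'|\le CK$ by Lemma 3. Therefore $z_\theta=\lambda(S_\theta'-S_\theta)$ satisfies
$$|z_\theta|\le C\lambda K(R_\theta+R_\theta')\le C.$$
We have $\rho'_\theta=\rho_\theta e^{z_\theta-\bar z}$, where $\bar z=\log\sum_\theta\rho_\theta e^{z_\theta}$ and $|\bar z|\le C\sum_\theta\rho_\theta|z_\theta|$. In particular, $\rho_\theta\le C\rho_\theta'$, and
$$\sum_\theta\Big(\sqrt{\rho_\theta}-\sqrt{\rho_\theta'}\Big)^2\le C\sum_\theta\rho_\theta z_\theta^2\le C\lambda^2K^2\sum_\theta\big(\rho_\theta R_\theta^2+\rho_\theta'R_\theta'^2\big).$$

Let $Q$ be the flux of $\mu$. The triangle inequality gives
$$\sum_\theta\Big(\sqrt{\rho_\theta Q}-\sqrt{\rho_\theta'Q'}\Big)^2\le2\big(\sqrt Q-\sqrt{Q'}\big)^2+2\min(Q,Q')\sum_\theta\Big(\sqrt{\rho_\theta}-\sqrt{\rho'_\theta}\Big)^2.$$
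Sum over moves, using symmetry under reversal and $Q\le\mu(s)\pi(b)$:
$$\sum_\theta\mathcal I(\nu_\theta)\le2\,\mathcal I(\mu)+C\lambda^2K^2\sum_\theta\nu_\theta(V_\theta+U_\theta).$$
Now apply (10) to each $\nu_\theta$ and sum over $\theta$. For $\lambda=c/K$ with $c$ small enough, the negative term in (10) absorbs the last term above. With (11), we conclude that
$$\mathbb ES^*\le C\big(N/T+KM+N\varrho+K\log|\Theta|\big).\tag{12}$$
By concavity of the logarithm, $\log|\Theta|\le\log|\mathcal F|+CM\log(2\bar n)$.

**Finally, we compare $\hat f$ with the best predictor.** Given $s$, let $f^*$ minimize $\operatorname{Err}$ over $\mathcal F$. Round each $\beta_m$ down to $\gamma_m\in\Gamma_m$, so that $U\le M$. For this $\gamma$ and every $f$, we have $|J|\le\alpha V+AM+S^*$. Since $L(\hat f)\le L(f^*)+\xi$, inequality (9) gives
$$\alpha V_{\hat f,\gamma}\le N\xi+2V_{f^*,\gamma}+2AM+2S^*.$$
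For every $f$, the triangle inequality gives $\big|\sqrt{V_{f,\gamma}}-\sqrt{N\operatorname{Err}(f)}\big|\le\sqrt M$. Take expectations, apply (12), and divide by $N$. ∎

**Theorem 3.** *For a binary alphabet, uniform $\pi$, $\kappa=1/20$ and one protein, the lower bounds (a)–(c) of Section 4 hold.*

*Proof.* (a) Take $H=\sum_is_i$ and $w=\mathbf 1[H\le n/4]$. For $1\le r\le n/4$,
$$\frac{\Pi(H=r-1)}{\Pi(H=r)}=\frac r{n-r+1}\le\frac13.$$
Thus $\Pi(H=n/4)\ge2/3$, and $H/n\to1/4$ in probability. Since $\langle u^-\rangle=H/(2n)$, we have $\varrho\to0$. On unfrozen sequences $\beta=\log((n-H)/H)$, so $\beta\to\log3$ in probability.

The first predictor has $f_i(1)=1/4$. Its error $(\beta-\log3)^2$ is bounded and tends to zero in mean. The second has $f_i(1)=1/10$ if $\sum_{l\ne i}s_l\ge n/4$, and $f_i(1)=1/2$ otherwise. When $H=n/4$, the first has loss above $0.56$, and the second has loss $\frac34\log\frac{10}9+\frac14\log2<0.26$. The second is then selected, and it gives score zero to all $n/4$ stabilizing mutations. So $\mathbb E\operatorname{Err}\ge\frac23\cdot\frac14\log^23>1/5$.

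For (b) and (c), take $w=3^{-H}$ with equality in the rates of (A2), and let $H=\sum_id_is_i$. The sites then evolve independently. On the first half of the sites, set $d_i=1$. Split the second half into $k$ equal blocks, and set $d_i=\delta z_r$ on block $r$, where $0<\delta\le1/5$ and $z\in\{\pm1\}^k$. It suffices to bound the error for uniformly random $z$.

In both cases the first half will be at equilibrium. Its residues are then i.i.d. Bernoulli$(1/4)$, independent of $z$ and of the second half. With probability at least $1-e^{-cn}$, its fraction of ones lies in $[1/5,3/10]$. On this event $\langle u^-\rangle\ge1/20$ and $\langle u\rangle\ge1/10-\delta/4\ge1/20$, so $s$ is not frozen and $\beta\ge1/20$.

A score $v$ at a site $i$ of block $r$ provides a guess of $z_r$, namely the sign of $(1-2s_i)v_{i,1-s_i}$. On the event above, a wrong guess contributes at least $(\delta/20)^2/n$ to the error. So if every guess is wrong with probability at least $p$, given the first half, then $\mathbb E\operatorname{Err}\ge c\,p\,\delta^2$.

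(b) Take $\delta=\frac15\sqrt{k/n}$. The laws for the two values of $z_r$ differ by a Kullback–Leibler divergence of at most $\delta^2$ per site of block $r$, hence at most $1/50$ in total. By Pinsker's inequality, we may take $p=1/3$.

(c) Take $k=1$, $\delta=1/5$, and a uniform time in $[0,T]$. Start the first half at equilibrium and the second half at all zeros. Assumption (A3) holds because $\log w$ varies by at most $0.6\,n\log3<n$.

At time $t$, the second half is i.i.d. Bernoulli$(x_z(t))$, with $x_z(0)=0$. Both flip rates lie in $[2/5,1/2]$, so $dx_z/dt\in[1/5,1/2]$ as long as $x_z\le1/5$. For either sign of $z$, the value of $x_z$ at the observation time therefore has density at least $2/T$ on $[0,1/5]$. The two laws of the second half thus share a component of mass $2/(5T)$, and we may take $p=1/(5T)$. ∎
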